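# A Short Derivation of the Mean Integrated Squared Error for Deconvolution with Replicate Heteroscedastic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the asymptotic mean integrated squared error formula of McIntyre and Stefanski (2011). Their density estimator uses two or more replicates per unit, with independent normal errors whose variances are unknown and may differ between units. We write it as an average over random complex linear combinations of the replicates. Its mean and variance then follow from two evaluations of the normal characteristic function, without Bessel functions or hypergeometric product identities. We assume that the target density has a square-integrable second derivative, that the kernel is an entire probability density with mean zero and finite variance, and that the variance term in the formula is finite. Under these conditions the proof also gives an exact finite-sample expression, and shows that the asymptotic formula holds uniformly in the sample size, the numbers of replicates and the error variances.

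**Keywords** Characteristic function · Deconvolution · Measurement error · Plancherel's identity · Random contrast

## 1 Introduction

We study the accuracy with which a density $f_x$ is recovered from repeated noisy measurements. Let $X_1,\ldots,X_n$ be independent with density $f_x$, and let the data be

$$
W_{r,j}=X_r+U_{r,j},\qquad U_{r,j}\sim N(0,\sigma_r^2),\qquad r=1,\ldots,n,\quad j=1,\ldots,m_r. \tag{1}
$$

Here $m_r\ge2$, the variances $\sigma_r^2>0$ are unknown, and the errors are independent of one another and of the $X_r$.

Kernel deconvolution with a known error distribution was developed by Carroll and Hall (1988) and Stefanski and Carroll (1990). Delaigle and Meister (2008) allowed that distribution to vary between units. McIntyre and Stefanski (2011) constructed an estimator for model (1) that needs no knowledge of the variances. Their main result, Theorem 3.1.1 of that paper, is an asymptotic formula for its mean integrated squared error (MISE).

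Their proof, the only one we know of, obtains the mean of the estimator from an unbiasedness theorem of Stefanski et al. (2005). For the variance, it expresses the Fourier transform of the estimator through a Bessel function, squares the series by a product formula of Bailey (1928), and integrates term by term using chi-squared moments. The case $m_r=2$ requires a limiting form of the product formula.

We replace all of these steps by two inner products. The estimator is an average over linear combinations $a\cdot W$ of the replicates, where $a$ is a random complex vector whose entries sum to one. The identity $a\cdot a=0$ gives the mean. The inner product of $a$ with the conjugate of an independent copy gives the variance, by the same calculation for every $m_r\ge2$. Neither the distribution of the sample variance nor its independence from the sample mean is needed.

The ingredients have earlier sources. Correction by imaginary noise is due to Stefanski (1989), and its spherical version for an estimated variance to Stefanski et al. (2005). Random unit contrasts of replicates were used by Devanarayan and Stefanski (2002), and $a\cdot W$ is their pseudo-measurement at extrapolation parameter $-1$. Multiplying spherical averages by means of two independent directions is the classical device behind Gegenbauer's product formula; see Kingman (1963). The second moment we compute is equivalent to the known variance of the lognormal-mean estimator of Finney (1941); see Mehran (1973). Fourier analysis of the MISE goes back to Watson and Leadbetter (1963). Our contribution is to combine these ideas into a direct proof, and no result of these papers is assumed.

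Section 1.1 records two elementary facts. In Sect. 2 we rewrite the estimator and compute the two moments. In Sect. 3 we state the theorem with its regularity conditions, prove it, and extend it to fixed weights.

### 1.1 Background

For $a,b\in\mathbb C^m$ let $a\cdot b=\sum_j a_jb_j$, *without* conjugation. A star denotes the complex conjugate. If $U$ has independent $N(0,\sigma^2)$ coordinates, then

$$
E\,e^{\mathrm{i}t\,b\cdot U}=e^{-t^2\sigma^2(b\cdot b)/2},\qquad b\in\mathbb C^m,\ t\in\mathbb R. \tag{2}
$$

Let $T_d=Z_1/(Z_1^2+\cdots+Z_d^2)^{1/2}$, with the $Z_j$ independent $N(0,1)$. This is one coordinate of a uniform unit vector in $\mathbb R^d$. By rotation invariance, if $\theta$ is a uniform unit vector in a $d$-dimensional Euclidean space and $v$ is a fixed vector in that space, then

$$
\theta\cdot v\ \text{ has the distribution of }\ \|v\|\,T_d. \tag{3}
$$

We write $\Phi_Q(t)=\int e^{\mathrm{i}tx}Q(x)\,dx$ for the characteristic function of a density $Q$, and $\Phi_f$ for that of $f_x$.

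## 2 The deconvolution estimator

### 2.1 Heteroscedastic measurement errors

Let $Q$ be a probability density that extends to an entire function, and let $\lambda>0$ be a bandwidth. Denote the sample mean and variance of the $r$th set of replicates by $\overline W_r$ and $\widehat\sigma_r^2$, the latter with divisor $m_r-1$. The estimator of McIntyre and Stefanski (2011) is

$$
\widehat f_{\rm het}(x)=\frac1{n\lambda}\sum_{r=1}^n E_T\,Q\!\left(\frac{x-\big[\overline W_r+\mathrm{i}\{(m_r-1)/m_r\}^{1/2}\,\widehat\sigma_r\,T_{m_r-1}\big]}{\lambda}\right), \tag{4}
$$

where $E_T$ averages over $T_{m_r-1}$ with the data held fixed.

Consider a single unit and suppress the index $r$. Its replicates form a vector $W=X\mathbf 1+U$ in $\mathbb R^m$, where $\mathbf 1=(1,\ldots,1)$. Let $\theta$ be a uniform unit vector in the $(m-1)$-dimensional space orthogonal to $\mathbf 1$, independent of $(X,U)$, and put

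$$
a=\frac{\mathbf 1}{m}+\frac{\mathrm{i}\,\theta}{\sqrt m}.
$$

Then $a\cdot W=\overline W+\mathrm{i}\,m^{-1/2}\,\theta\cdot(W-\overline W\mathbf 1)$. The vector $W-\overline W\mathbf 1$ is orthogonal to $\mathbf 1$ and has length $(m-1)^{1/2}\widehat\sigma$. So by (3), given the data, $a\cdot W$ has the distribution of the expression in square brackets in (4). Restoring the index,

$$
\widehat f_{\rm het}(x)=\frac1{n\lambda}\sum_{r=1}^n E_\theta\,Q\!\left(\frac{x-a_r\cdot W_r}{\lambda}\right), \tag{5}
$$

where $E_\theta$ averages over the random directions with the data held fixed.

### 2.2 Estimating the characteristic function

For a single unit and real $t$, define

$$
Y(t)=E_\theta\,e^{\mathrm{i}t\,a\cdot W}.
$$

The following calculation is the core of the proof.

**Lemma 2.2.1** *Under model (1), $|Y(t)|\le e^{|t|\|U\|}$, and*

$$
E\,Y(t)=\Phi_f(t),\qquad E|Y(t)|^2=E\exp\{t^2\sigma^2(1+T_{m-1})/m\}. \tag{6}
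$$

*Proof* The imaginary part of $a\cdot W$ is $\theta\cdot U/\sqrt m$, so $|e^{\mathrm{i}t\,a\cdot W}|\le e^{|t|\|U\|}$. This gives the bound. Since $\|U\|$ has all exponential moments, it also allows the expectations below to be taken in any order.

Let $\theta'$ be an independent copy of $\theta$, and put $b=\mathbf 1/m-\mathrm{i}\theta'/\sqrt m$, which is an independent copy of $a^*$. Directly from the definitions,

$$
a\cdot\mathbf 1=b\cdot\mathbf 1=1,\qquad a\cdot a=b\cdot b=0,\qquad a\cdot b=\frac{1+\theta\cdot\theta'}{m}.
$$

Thus $a\cdot W=X+a\cdot U$, and (2), applied with $\theta$ fixed, gives

$$
E\,Y(t)=\Phi_f(t)\,E\,e^{-t^2\sigma^2(a\cdot a)/2}=\Phi_f(t).
$$

Next, $Y(t)^*=E_{\theta'}\,e^{-\mathrm{i}t\,b\cdot W}$ and $(a-b)\cdot W=(a-b)\cdot U$. Applying (2) with $\theta$ and $\theta'$ fixed gives

$$
E|Y(t)|^2=E\,e^{\mathrm{i}t(a-b)\cdot U}=E\,e^{-t^2\sigma^2(a-b)\cdot(a-b)/2}=E\,e^{t^2\sigma^2\,a\cdot b}.
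$$

By (3), $\theta\cdot\theta'$ has the distribution of $T_{m-1}$. □

## 3 Mean integrated squared error

### 3.1 Heteroscedastic measurement errors

The formula to be proved involves the function

$$
H(m,z)=\begin{cases}(e^z+1)/2&\text{if } m=2;\\[2pt] {}_1F_1\!\left(\dfrac{m-2}{2};\,m-2;\,z\right)&\text{if } m\ge3,\end{cases}
$$

where ${}_1F_1(\alpha;\gamma;z)=\sum_{k\ge0}\{(\alpha)_k/(\gamma)_k\}\,z^k/k!$ and $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. This function is a moment generating function:

$$
H(m,z)=E\exp\{z(1+T_{m-1})/2\}. \tag{7}
$$

For $m=2$ this holds because $T_1=\pm1$ with equal probabilities. For $m\ge3$ put $\alpha=(m-2)/2$. The variable $T_{m-1}$ is symmetric and its square is Beta$(1/2,\alpha)$, so its density on $(-1,1)$ is proportional to $(1-u^2)^{\alpha-1}$. Hence $(1+T_{m-1})/2$ is Beta$(\alpha,\alpha)$, with $k$th moment $(\alpha)_k/(2\alpha)_k$, and (7) follows.

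The variance and bias terms of the formula are

$$
V=\frac1{2\pi n^2\lambda}\sum_{r=1}^n\int|\Phi_Q(t)|^2\,H\big(m_r,\,2t^2\lambda^{-2}\sigma_r^2/m_r\big)\,dt,
\qquad
B_0=\frac{\lambda^4}{4}\,\mu_{Q,2}^2\int\{f_x''(x)\}^2dx,
$$

where $\mu_{Q,2}=\int z^2Q(z)\,dz$.

McIntyre and Stefanski (2011) write $\Phi_Q^2$, which equals $|\Phi_Q|^2$ for a symmetric kernel. Their statement has $\mu_{Q,2}^2=\int z^2Q(z)\,dz$, a misprint that makes no difference for their unit-variance kernel. They leave the regularity conditions implicit. Those below are the ones under which $B_0$ is the usual second-order bias term and the asymptotic formula is finite. In particular, $V$ is finite for every $\lambda$ when $\Phi_Q$ has compact support, as it does for their kernel $Q(x)\propto(\sin x/x)^4$.

**Theorem 3.1.1** *Let the data follow model (1). Suppose that $f_x$ has a square-integrable (weak) second derivative, and that $Q$ is an entire probability density with mean zero and finite variance. Suppose that $V<\infty$ at the bandwidths considered. Then, as $n\to\infty$ and $\lambda\to0$,*

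$$
{\rm MISE}\{\widehat f_{\rm het}\}=E\int|\widehat f_{\rm het}(x)-f_x(x)|^2dx\ \sim\ V+B_0. \tag{8}
$$

*The ratio of the two sides tends to one as $\lambda\to0$ uniformly in $n$, the $m_r$ and the $\sigma_r^2$. Moreover, ${\rm MISE}\{\widehat f_{\rm het}\}=V-R+B$ exactly, where*

$$
R=\frac1{2\pi n}\int|\Phi_Q(\lambda t)|^2|\Phi_f(t)|^2dt,\qquad
B=\frac1{2\pi}\int|1-\Phi_Q(\lambda t)|^2|\Phi_f(t)|^2dt.
$$

*Proof* We first justify passing to Fourier transforms. Since $\int t^4|\Phi_f|^2dt=2\pi\int(f_x'')^2dx<\infty$ and $|\Phi_f|\le1$, both $\Phi_f$ and $f_x$ are square integrable. By (7) and Jensen's inequality, $H(m,z)\ge e^{z/2}$. Hence $V<\infty$ implies $\int|\Phi_Q(t)|^2e^{\kappa t^2}dt<\infty$ for some $\kappa>0$, and the Cauchy–Schwarz inequality gives

$$
\int|\Phi_Q(t)|\,e^{c|t|}\,dt<\infty\qquad\text{for every }c>0. \tag{9}
$$

The inversion formula $Q(z)=(2\pi)^{-1}\int e^{-\mathrm{i}tz}\Phi_Q(t)\,dt$ therefore holds for all complex $z$, because both sides are entire and they agree on the real line. Substitution in (5) yields

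$$
\widehat f_{\rm het}(x)=\frac1{2\pi}\int e^{-\mathrm{i}tx}\,\Phi_Q(\lambda t)\,\widehat\Phi(t)\,dt,\qquad \widehat\Phi(t)=\frac1n\sum_{r=1}^nY_r(t).
$$

Here (9) and the bound $|e^{\mathrm{i}t\,a_r\cdot W_r}|\le e^{|t|\|U_r\|}$ justify the interchange with $E_\theta$. Together with $|\Phi_Q|\le1$, they also show that $\Phi_Q(\lambda t)\widehat\Phi(t)$ is square integrable for each data set.

We now compute the MISE. The $Y_r(t)$ are independent. By (6) and (7), they have mean $\Phi_f(t)$ and second absolute moment $H(m_r,2t^2\sigma_r^2/m_r)$. Plancherel's identity, Tonelli's theorem and the decomposition into variance and squared bias give

$$
\begin{aligned}
{\rm MISE}\{\widehat f_{\rm het}\}
&=\frac1{2\pi}\int E\big|\Phi_Q(\lambda t)\widehat\Phi(t)-\Phi_f(t)\big|^2dt\\
&=\frac1{2\pi n^2}\sum_{r=1}^n\int|\Phi_Q(\lambda t)|^2\Big\{H(m_r,2t^2\sigma_r^2/m_r)-|\Phi_f(t)|^2\Big\}dt+B\\
&=V-R+B.
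\end{aligned} \tag{10}
$$

It remains to let $\lambda\to0$. Since $H(m,z)\ge1$ for $z\ge0$, and $|\Phi_Q|\le1$,

$$
V\ge\frac1{n\lambda}\int Q^2,\qquad 0\le R\le\frac1n\int f_x^2.
$$

Because $Q$ has mean zero, $|1-\Phi_Q(u)|/u^2$ is at most $\mu_{Q,2}/2$ and tends to that value as $u\to0$. By dominated convergence,

$$
\frac{B}{\lambda^4}\ \to\ \frac{\mu_{Q,2}^2}{8\pi}\int t^4|\Phi_f(t)|^2dt=\frac{B_0}{\lambda^4},
$$

a positive constant. Consequently

$$
\left|\frac{{\rm MISE}\{\widehat f_{\rm het}\}}{V+B_0}-1\right|
\le\frac RV+\left|\frac B{B_0}-1\right|
\le\lambda\,\frac{\int f_x^2}{\int Q^2}+\left|\frac B{B_0}-1\right|\ \to\ 0. \tag{11}
$$

The last bound depends only on $\lambda$, $Q$ and $f_x$, which proves the uniformity. □

The derivation of (10) used $V<\infty$ only to obtain (9). If (9) holds but $V=\infty$, as happens for a normal kernel with a small bandwidth, then (10) shows that the MISE is infinite too.

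### 3.2 Heteroscedastic measurement errors: weighting

The same proof covers nonrandom weights. Under the conditions of Theorem 3.1.1, replace the factor $1/n$ in (4) by constants $w_r\ge0$ that sum to one, and call the result $\widetilde f_{\rm wt}$. Let $h_r$ be the $r$th integral in the definition of $V$.

Taking $\widehat\Phi=\sum_rw_rY_r$ in (10) replaces $V$ by $(2\pi\lambda)^{-1}\sum_rw_r^2h_r$, replaces the factor $1/n$ in $R$ by $\sum_rw_r^2$, and leaves $B$ unchanged. The factor $\sum_rw_r^2$ cancels from the bound on $R/V$, so (11) still holds. Thus, as $\lambda\to0$ and uniformly in the weights,

$$
{\rm MISE}\{\widetilde f_{\rm wt}\}\sim\frac1{2\pi\lambda}\sum_{r=1}^nw_r^2h_r+B_0.
$$

The choice $w_r\propto1/h_r$ makes the first term $(2\pi\lambda\sum_rh_r^{-1})^{-1}$. This is Eq. 34 of McIntyre and Stefanski (2011), obtained here without their requirement that the weights be of order at most $1/n$. Like their result, it does not cover weights estimated from the data.
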